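\documentclass[10pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\conf}{conf}

\begin{document}
\begin{frontmatter}

\title{How little does it take to prove the calibration-slope theorem
for graph neural networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A graph neural network calibrated on one graph can be miscalibrated on another.
For a linear network on a contextual stochastic block model, Bahi showed that one
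explicit slope $\kappa$ gives the direction of the error and the temperature that
removes it. That derivation passes through a central limit theorem, the Gaussian
posterior formula and Gibbs' inequality, and adds a convexity argument for
per-node temperatures. I give a self-contained proof that keeps only the second of
these four tools. The direction of the error, the optimal temperature and the
per-node result are all read from the sign of one derivative. The Gaussian
approximation behind the theorem follows from one Taylor estimate, because the
feature noise already makes every test function smooth. The same estimate gives
an explicit error bound at every finite degree.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The graph on which a graph neural network (GNN) is used is often not the graph on
which it was calibrated. If neighbours share labels less often than before,
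averaging over them gives weaker evidence, but a frozen network still turns each
logit into the same probability. Bahi's calibration-slope
theorem~\cite[Theorem~1]{bahi} measures the resulting error. In its Gaussian model,
a prediction made with log-odds $t$ is correct with log-odds $\kappa t$, where
$\kappa$ is an explicit function of the two homophily levels and the
signal-to-noise ratio.

Two observations simplify the derivation. \emph{(i)} The gap between confidence and
accuracy is, up to a positive factor, the derivative of the conditional log-loss in
the inverse temperature. Once the sign of the gap is known, the optimal temperature
needs no further argument. \emph{(ii)} The aggregated feature is a sum of random
signs plus independent Gaussian noise. The signs are bounded and the noise smooths,
so the truncation and smoothing that go into a central limit theorem are
unnecessary.

\paragraph{Contributions}
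\textbf{(C1) A shorter proof of the whole theorem} (Theorem~\ref{thm:kappa}), made
of one factorization, one derivative and one cancellation. It also proves that the
optimum is unique, even among per-node temperatures (Corollary~\ref{cor:global}).
\textbf{(C2) A route from the graph to the Gaussian model that cites no limit
theorem} (Lemma~\ref{lem:agg}). Its conclusion is stronger than asymptotic
normality, and it carries the accuracy formula back to finite degree with an
explicit error (Proposition~\ref{prop:finite}).

Section~\ref{sec:related} credits the ingredients and compares the proofs.
Section~\ref{sec:setup} defines the model, Section~\ref{sec:theory} states the
results, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their
scope. The proofs are in \ref{app:proofs}.

\section{Related work}\label{sec:related}

\subsection{Calibration of Gaussian scores}
Two Gaussian classes with a common variance have a logistic posterior. This is a
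classical fact of discriminant analysis (see Efron~\cite{efron}), and the form in
which I use it is standard for the binary-input Gaussian channel~\cite{ru}.
Van Leeuwen and Br\"ummer~\cite{vlb} show that a calibrated Gaussian
log-likelihood ratio has variance equal to twice its mean. The scale factor in
their Eq.~(31) specializes to $\kappa$. Berta et al.~\cite[Section~6]{berta} show
that temperature scaling removes the calibration error of a linear classifier on
Gaussian data.

\subsection{Temperature scaling}
Rescaling log-odds goes back to Cox~\cite{cox} and was popularized for neural
networks by Guo et al.~\cite{guo}. The derivative used below is the familiar score
of logistic regression, taken conditionally on the logit. Mattei and
Loureiro~\cite[Proposition~1]{ml} give the first two derivatives of the empirical
loss and deduce its convexity. Here the sign of the first derivative is enough.

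\subsection{Calibration on block models}
Bahi~\cite{bahi} works in the contextual stochastic block model (CSBM) of Deshpande
et al.~\cite{csbm}. The statements of Theorem~\ref{thm:kappa} and
Corollary~\ref{cor:global}, and the moments in Lemma~\ref{lem:agg}, are Bahi's.
Tae, Hwang and Lee~\cite[Theorem~1]{hots} obtain a multiclass posterior with the
class composition of each neighbourhood held fixed. Their variance therefore has no
term for random neighbour labels, and their temperature formula is a different one.

\subsection{Gaussian approximation}
Replacing summands by Gaussians one at a time is Lindeberg's
idea~\cite{lindeberg}; see Chatterjee~\cite{chatterjee} for a modern account.
Smoothing by a Gaussian is also standard. I use the replacement step alone, since
the CSBM supplies the smoothing.

\subsection{Summary and positioning}
The only earlier proof of the full theorem that I know is Bahi's, and
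Table~\ref{tab:related} compares it with mine. That proof is already short, and the
two share the classical posterior calculation. The saving lies in the other steps.
I claim none of the individual techniques as new.

\begin{table}[ht]
\centering\small
\caption{\textbf{What each step relies on.}}\label{tab:related}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Bahi~\cite{bahi} & This paper\\
\midrule
Moments & Binomial neighbour count & A sign squares to one\\
Gaussian approximation & Lindeberg's central limit theorem & One Taylor estimate\\
Its rate & Berry--Esseen theorem & The same estimate\\
Accuracy & Gaussian posterior & Gaussian posterior\\
Direction of the error & Comparison of sigmoids & Sign of Eq.~\eqref{eq:gap}\\
Optimal temperature & Gibbs' inequality & Sign of Eq.~\eqref{eq:gap}\\
Per-node optimality & Strict convexity of the loss & Sign of Eq.~\eqref{eq:gap}\\
Shift formula & Solving for the scale and substituting & Cancelling a prefactor\\
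\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}\label{sec:setup}

\subsection{Problem statement}
A classifier is calibrated on a source graph of homophily $h_s$ and then applied,
unchanged, to a target graph of homophily $h_t$. All other parameters are shared.
The task is to find its accuracy at each logit value and its best temperature on the
target.

\subsection{Contextual stochastic block model}
\textbf{Labels.} The labels $y_j$ are independent and uniform on $\{-1,+1\}$.
\textbf{Features.} Node $j$ carries $x_j=y_jr\hat\mu+\xi_j$, where $\hat\mu$ is a
unit vector, $r,\sigma>0$, and the $\xi_j\sim\Nor(0,\sigma^2I)$ are independent of
one another and of the labels and edges. The signal-to-noise ratio is
$\rho=r^2/\sigma^2$.
\textbf{Edges.} Given the labels, pairs of distinct nodes are joined independently,
with probability $p$ if their labels agree and $q$ if they differ. The homophily is
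$h=p/(p+q)$. I abbreviate
\[
\theta=2h-1,\qquad
v=(1-\theta^2)r^2+\sigma^2=\sigma^2\big(1+4h(1-h)\rho\big).
\]

\subsection{Linear GNN and calibration}
Fix a node $i$ with label $y=y_i$ and condition on its degree $d\ge1$. By symmetry,
$y$ remains uniform. The network computes
\[
g=\frac1d\sum_{j\sim i}\hat\mu^\top x_j,\qquad \delta=ag\quad(a\ne0).
\]
It predicts $\sign\delta$, with $\sign0=+1$, and gives class $+1$ the probability
$\sig(\delta)$, where $\sig(u)=1/(1+e^{-u})$. Its confidence and accuracy at logit
$t$ are thus
\[
\conf(t)=\sig(|t|),\qquad \acc(t)=\Pr(y=\sign t\mid\delta=t).
\]
It is \emph{over-confident}, \emph{calibrated} or \emph{under-confident} if
$\conf(t)-\acc(t)$ is, respectively, positive, zero or negative for every $t\ne0$.

A temperature $T$ multiplies the logit by $\beta=1/T$. The population negative
log-likelihood (NLL) is then $\E\,\ell_\delta(\beta)$, where
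\[
\ell_t(\beta)=\E\big[-\log\sig(\beta yt)\,\big|\,\delta=t\big].
\]

\section{Theoretical analysis}\label{sec:theory}

\subsection{The aggregated discriminant coordinate}
\begin{lemma}[Aggregation]\label{lem:agg}
Given $y$ and $d$, the variable $yg$ has mean $\theta r$ and variance $v/d$. Its law
is within total variation distance $\rho^{3/2}/\sqrt d$ of $\Nor(\theta r,v/d)$.
\end{lemma}

\begin{remark}[Role of the lemma]
The lemma explains where the Gaussian law in the next theorem comes from. As
in~\cite{bahi}, the theorem is an exact statement about that law, so its proof does
not depend on the lemma.
\end{remark}

\subsection{The calibration slope}
\begin{theorem}[Calibration slope; Bahi]\label{thm:kappa}
Suppose that $\delta\mid y\sim\Nor(ym,s^2)$, where $m=a\theta r$ and $s^2=a^2v/d$,
and put $\kappa=2m/s^2$.
\begin{enumerate}
\item[(a)] For every real $t$, $\Pr(y=+1\mid\delta=t)=\sig(\kappa t)$ and
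$\acc(t)=\sig(\kappa|t|)$. The network reports $\sig(t)$ and $\sig(|t|)$ for these
two probabilities.
\item[(b)] The network is over-confident, calibrated or under-confident exactly when
$\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively.
\item[(c)] The NLL has the unique minimizer $\beta=\kappa$ over $\mathbb R$. Thus the
optimal temperature is $T^\star=1/\kappa$ whenever $\kappa\ne0$.
\item[(d)] If $a$ is chosen so that $\kappa(h_s)=1$, which requires
$h_s\ne\frac12$, then for every degree $d$
\begin{equation}\label{eq:kappa}
\kappa(h_t)=\frac{(2h_t-1)\big(1+4h_s(1-h_s)\rho\big)}
{(2h_s-1)\big(1+4h_t(1-h_t)\rho\big)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the signs]
In~\cite{bahi}, accuracy and confidence are written without absolute values, so $t$
must be read there as the magnitude of the logit. Part~(a) covers both the signed
logit and its magnitude. Part~(c) covers every slope. If $\kappa<0$, the optimal
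temperature is negative and reverses the predictions. If $\kappa=0$, the optimum is
the constant forecast $\frac12$, that is, $T^\star=\infty$.
\end{remark}

\begin{corollary}[One temperature suffices; Bahi]\label{cor:global}
In the setting of Theorem~\ref{thm:kappa}, the choice $\beta=\kappa$ is perfectly
calibrated. Let $\beta_i$ be a per-node inverse temperature that is conditionally
independent of $y$ given $\delta$, for example any function of $i$ and $\delta$.
Its NLL is strictly larger than that of $\kappa$ unless $\beta_i=\kappa$ almost
surely.
\end{corollary}

The independence condition is implicit in~\cite{bahi}. It excludes temperatures that
bring in further information about the label.

\subsection{Extension to finite degree}
\begin{proposition}[No Gaussian hypothesis]\label{prop:finite}
For the actual CSBM logit, at every homophily and every degree $d\ge1$, the same
$\kappa=2m/s^2$ satisfies
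\[
\E\big|\acc(\delta)-\sig(\kappa|\delta|)\big|\le 2\rho^{3/2}/\sqrt d .
\]
\end{proposition}

\begin{remark}[Why total variation matters]
Convergence in distribution does not in general control conditional probabilities.
A central limit theorem alone would therefore not give this bound.
\end{remark}

\section{Discussion, limitations, and open problems}\label{sec:discussion}

\subsection{Scope of the theorem}
The Gaussian hypothesis cannot be dropped from the exact identity~(a). Take $0<h<1$
with $h\ne\frac12$. In the CSBM, the log-odds of $y$ given the neighbours' labels
equal $\log\frac{h}{1-h}\cdot\sum_{j\sim i}y_j$, which is bounded for fixed $d$.
Given those labels, $\delta$ is independent of $y$. Hence $\Pr(y=+1\mid\delta)$ is an
average of numbers bounded away from $0$ and $1$, whereas $\sig(\kappa t)$ takes
every value in $(0,1)$.

The degree is absent from Eq.~\eqref{eq:kappa} because source and target share it,
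as they do in~\cite{bahi}. If their degrees are $d_s$ and $d_t$,
Eq.~\eqref{eq:factor} below shows that the right-hand side gains a factor $d_t/d_s$.

\subsection{What the finite-degree bound leaves open}
Proposition~\ref{prop:finite} bounds an average error in probabilities. It says
little when mistakes are much rarer than $\rho^{3/2}/\sqrt d$. In particular, I do
not claim that $1/\kappa$ approximates the optimal temperature of the actual CSBM in
that regime. Locating that temperature calls for tail estimates.

\section{Conclusion}\label{sec:conclusion}
The calibration-slope theorem follows from Bayes' rule and one-variable calculus.
The label enters the Gaussian density through one exponential factor, which gives the
slope. The confidence--accuracy gap is proportional to the derivative of the loss,
which gives both the direction of the error and its correction.

\appendix
\section{Assumptions and proofs}\label{app:proofs}

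\subsection{Model and assumptions}
The model is that of Section~\ref{sec:setup}. Only Theorem~\ref{thm:kappa} and
Corollary~\ref{cor:global} assume a Gaussian logit. Probabilities conditional on
$\delta=t$ are computed from continuous densities, so they are defined for every $t$.
Total variation distance means $\sup_B|P(B)-Q(B)|$ over Borel sets $B$. I write $Z$
for a standard normal variable and $\varphi$ for its density.

\subsection{Proof of Lemma~\ref{lem:agg}}
\begin{proof}
Given $y$, the pairs $(y_j,\mathbf 1\{j\sim i\})$, $j\ne i$, are independent. So,
given also the set of neighbours, their signs $\varepsilon_j=yy_j$ are independent
and equal $+1$ with probability $p/(p+q)=h$. Each has mean $\theta$ and square $1$,
hence variance $1-\theta^2$. The moments can now be read from
\begin{equation}\label{eq:sum}
yg=\frac{\sigma}{\sqrt d}\Big(c\sum_{j\sim i}\varepsilon_j+Z\Big),
\qquad c=\sqrt{\rho/d},
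\end{equation}
where $Z$, the normalized feature noise, is independent of the signs.

For a Borel set $B$, put $F(u)=\Pr(u+Z\in B)=\int_B\varphi(z-u)\,dz$. This function
has bounded derivatives of every order. Since $\int\varphi'''=0$ and
$\E(Z^3-3Z)^2=6$,
\[
|F'''|\le\tfrac12\int|\varphi'''|=\tfrac12\,\E|Z^3-3Z|\le\tfrac12\sqrt6<2 .
\]
Replace the $\varepsilon_j$, one at a time, by independent
$\gamma_j\sim\Nor(\theta,1-\theta^2)$. At each step, expand $F(c\sum\cdots)$ in the
variable being replaced, around the value $\theta$. The terms of order at most two
have the same expectation before and after the replacement. So the expectation of
$F$ changes by at most
\[
\frac{2c^3}{6}\big(\E|\varepsilon_j-\theta|^3+\E|\gamma_j-\theta|^3\big)\le c^3,
\]
because $\E|\varepsilon_j-\theta|^3=1-\theta^4\le1$ and
$\E|\gamma_j-\theta|^3\le\E|Z|^3<2$. After $d$ steps the right-hand side
of~\eqref{eq:sum} has law $\Nor(\theta r,v/d)$, and the probability of any Borel set
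has changed by at most $dc^3=\rho^{3/2}/\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kappa} and Corollary~\ref{cor:global}}
\begin{proof}
Since $y^2=1$, the likelihood $e^{-(t-ym)^2/(2s^2)}$ depends on $y$ only through the
factor $e^{\kappa ty/2}$. The prior is uniform, so the posterior probability of the
label $y$ is $\sig(\kappa ty)$. Taking $y=+1$ and $y=\sign t$ proves~(a).

Let $u=|t|>0$. The loss $-\log\sig(\beta yt)$ equals
$\log(1+e^{\beta u})-\beta u\,\mathbf 1\{y=\sign t\}$, so by~(a)
\begin{equation}\label{eq:gap}
\ell_t'(\beta)=u\,\big[\sig(\beta u)-\sig(\kappa u)\big].
\end{equation}
As $\sig$ is strictly increasing, this has the sign of $\beta-\kappa$. At $\beta=1$
the bracket is $\conf(t)-\acc(t)$, which proves~(b). The same sign shows that
$\ell_t$ has its unique minimum at $\kappa$, with
$0\le\ell_t(\kappa)\le\ell_t(0)=\log2$. Averaging over $\delta$, which is almost
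surely nonzero, proves~(c).

Finally,
\begin{equation}\label{eq:factor}
\kappa=\frac{2dr}{a\sigma^2}\cdot\frac{2h-1}{1+4h(1-h)\rho},
\end{equation}
and the first factor cancels in $\kappa(h_t)=\kappa(h_t)/\kappa(h_s)$. This
proves~(d).

For the corollary, the forecast $\sig(\kappa\delta)$ is the posterior by~(a). By
conditional independence, the NLL of $\beta_i$ is $\E\,\ell_\delta(\beta_i)$, and the
pointwise minimum just found applies to it as well.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}
\begin{proof}
Let $\psi(t)=\sign\big(\acc(t)-\sig(\kappa|t|)\big)$, with $\acc$ computed in the
actual CSBM, and set
\[
W=\psi(\delta)\big(\mathbf 1\{y=\sign\delta\}-\sig(\kappa|\delta|)\big)\in[-1,1].
\]
Under the CSBM, $\E W$ is the quantity to be bounded. Under the Gaussian law,
$\E W=0$ by Theorem~\ref{thm:kappa}(a). By Lemma~\ref{lem:agg}, the two laws of
$(y,\delta)$ are within total variation distance $\rho^{3/2}/\sqrt d$, so the two
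expectations differ by at most twice that amount.
\end{proof}

\end{document}
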